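\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}

\title[Asymptotic Utility of Dividend Payments]{Asymptotic Power and Logarithmic Utility of Dividend Payments in a Classical Risk Process: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the large-reserve asymptotics found by Baran, Constantinescu and Palmowski for the expected power and logarithmic utility of dividends in the Cram\'er--Lundberg model with exponential claims. The proof covers every power in $(0,1)$, rational or not. When all adapted dividend rates are allowed, it also covers every continuous claim distribution with a finite mean.
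\end{abstract}

\maketitle

\section{Introduction}

The question of how an insurer should distribute its surplus to shareholders goes back to \cite{Fin} and, in continuous time, to \cite{Gerb}. In the classical model the reserve before dividends is
\begin{equation}\label{CL}
R_t=x+\mu t-\sum_{i=1}^{N_t}Y_i .
\end{equation}
Here $x\ge0$ is the initial reserve, $\mu>0$ is the premium rate, and $N$ is a Poisson process of rate $\lambda>0$. The claims $Y_i$ are positive, i.i.d.\ and independent of $N$. We assume throughout that they have a continuous distribution function $F_Y$ and a finite mean.

If dividends are paid at rate $d_t$, the regulated reserve and its ruin time are
\[
X_t=R_t-D_t,\qquad D_t=\int_0^t d_s\,ds,\qquad \tau=\inf\{t\ge0\colon X_t<0\}.
\]
Call $(d_t)_{t\geq0}$ \emph{admissible} if it is nonnegative, c\`adl\`ag and adapted to the filtration of $R$, if it vanishes from $\tau$ on, and if ruin can be caused only by a claim. Given a discount rate $\beta>0$ and a utility function $U$, the value function is
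\begin{equation}\label{value}
v(x)=\sup_{(d_t)\text{ admissible}}\E_x\left(\int_0^\tau e^{-\beta t}U(d_t)\,dt\right),\qquad x\ge 0,
\end{equation}
and we put $v(x)=0$ for $x<0$.

This criterion is studied in \cite{Hub} for a Brownian reserve and in \cite{LiPal} for a Brownian reserve with reinsurance. For the process \eqref{CL} with bounded dividend rates, \cite{BarPal} derive the Hamilton--Jacobi--Bellman (HJB) equation. See \cite{Schmidli} for dividend problems in general, and \cite{Achdou,MaToda} for the related asymptotic linearity of consumption in savings models without ruin.

The closest work, and the source of the formulas in Theorems \ref{thm:power} and \ref{thm:log} below, is that of Baran, Constantinescu and Palmowski \cite{BCP}. For exponential claims, they find the asymptotics of $v$, of $v'$ and of the optimal rate $c^*$ when $U$ is a rational power or a logarithm. Their proof, the only one we know, starts from the differentiability theorem of \cite{BarPal} and removes the bound on the rates. It then turns the HJB equation into a second order differential equation, lowers the order by a Riccati substitution, and appeals to a theorem of \cite{Mar} on Hardy functions. For each utility this leaves three possible dominant balances, which are examined with Karamata's theorem.

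Our proof never differentiates the HJB equation. We write it as $H(v')=G$, where $H$ is an explicit convex function and $G$ is continuous, and invert $H$. A single maximum principle argument shows that, for large reserves, $v'$ exists and is the smaller of the two roots, so that $v'\to0$ (see Section \ref{sec:HJB}). The premium term and the claim term of the equation then tend to zero. What remains says that $v^{1/\alpha}$ for the power $\alpha$, or $e^{\beta v}$ for the logarithm, has a convergent derivative, and one integration finishes the proof (see Section \ref{sec:Asympt}). No result of the papers above is assumed.

In \cite{BCP} the strategies are further required to have the form $d_t=c(X_t)$ with $c$ nondecreasing. Our argument has no need of this. To cover that formulation too, we show separately that for exponential claims the requirement does not change $v$ (see Section \ref{sec:Markov}).

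\section{Hamilton--Jacobi--Bellman Equation}\label{sec:HJB}

Let $U$ be continuous, increasing and strictly concave on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with $U(0)=0$, $U(\infty)=\infty$ and $U'(\infty)=0$. Put $\kappa=\beta+\lambda$ and
\begin{gather*}
H(p)=\sup_{d\ge0}\{U(d)+(\mu-d)p\},\\
w(x)=\lambda\int_0^x v(x-y)\,dF_Y(y),\qquad G(x)=\kappa v(x)-w(x).
\end{gather*}
In this notation the HJB equation is
\begin{equation}\label{HJB}
H(v'(x))=G(x).
\end{equation}
For $p\le0$ we have $H(p)=\infty$. For $p>0$ the supremum is attained at $I(p)=(U')^{-1}(p)$, read as $0$ if $p\ge U'(0+)$, and $H'(p)=\mu-I(p)$. Thus, with $p_0=U'(\mu)$, the function $H$ decreases strictly on $(0,p_0]$, starting from $H(0+)=\infty$, and increases strictly on $[p_0,\infty)$.

We first prove two routine lemmas. The Lipschitz estimate and the grid argument below are as in \cite[Lemmas 2.1 and 3.1]{BarPal}, and the lower bound on $v$ is a variant of one in \cite{BCP}. Let $T$ be the time of the first claim.

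\begin{lem}\label{lem:basic}
The function $v$ is finite, nondecreasing and locally Lipschitz on $[0,\infty)$. As $x\to\infty$, we have $v(x)\to\infty$ and $v(x)/x\to0$.
\end{lem}

\begin{proof}
Since $D_t\le x+\mu t$, we have $\int_0^\infty e^{-\beta t}d_t\,dt=\beta\int_0^\infty e^{-\beta t}D_t\,dt\le x+\mu/\beta$. Together with $U(d)\le H(p)+p(d-\mu)$, this gives $v(x)\le px+H(p)/\beta$ for every $p>0$. Hence $v$ is finite and $v(x)/x\to0$. Paying at the constant rate $x$ until time $1\wedge T$ gives $v(x)\ge e^{-\kappa}U(x)\to\infty$.

Payments that are feasible from $x$ are feasible from $x+h$, for $h>0$. Conversely, from $x$ one may pay nothing for a time $h/\mu$ and, if no claim has arrived, continue from $x+h$. So $e^{-\kappa h/\mu}v(x+h)\le v(x)\le v(x+h)$, which proves the rest.
\end{proof}

It follows that $G\ge\beta v$. Since $F_Y$ has no atoms, $w$ and $G$ are continuous on $[0,\infty)$.

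Before $T$, an admissible strategy follows a \emph{plan}: a deterministic c\`adl\`ag function $d\ge0$ whose path $x_t=x+\int_0^t(\mu-d_u)\,du$ stays nonnegative. Attach to each plan any time $s\in[0,\infty]$. The dynamic programming principle reads
\begin{equation}\label{DPP}
v(x)=\sup_{\text{plans}}\left\{\int_0^s e^{-\kappa t}\bigl[U(d_t)+w(x_t)\bigr]dt+e^{-\kappa s}v(x_s)\right\},
\end{equation}
where the last term is $0$ if $s=\infty$. Indeed, with $\sigma=s\wedge T$, the expression in braces equals $\E_x\bigl(\int_0^\sigma e^{-\beta t}U(d_t)\,dt+e^{-\beta\sigma}v(X_\sigma)\bigr)$. The claim process starts afresh at $\sigma$, so no continuation is worth more than $v(X_\sigma)$. This gives ``$\le$''. For ``$\ge$'', if $X_\sigma\geq0$, continue with an $\epsilon$-optimal strategy for the grid point $\epsilon\lfloor X_\sigma/\epsilon\rfloor$. Then let $\epsilon\downarrow0$, using the continuity of $v$ and Fatou's lemma.

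The second lemma is the usual pair of viscosity inequalities; see \cite{CL,Soner} and, for risk processes, \cite{AM}. Local extrema are taken relative to $[0,\infty)$.

\begin{lem}\label{lem:touch}
\leavevmode
\begin{enumerate}
\item[(a)] If $\phi$ is differentiable at $z>0$ and $v-\phi$ has a local minimum at $z$, then $H(\phi'(z))\le G(z)$.
\item[(b)] If $\phi$ is $C^1$ near $z\ge0$, $\phi'(z)>0$ and $v-\phi$ has a local maximum at $z$, then $H(\phi'(z))\ge G(z)$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that $\phi(z)=v(z)$. All paths start from $z$.

(a) Pay at a constant rate $d$ for a short time $s$. By \eqref{DPP},
\[
\phi(z)\ge\int_0^s e^{-\kappa t}[U(d)+w(x_t)]\,dt+e^{-\kappa s}\phi(x_s),
\]
with equality at $s=0$. Differentiating there gives $U(d)+(\mu-d)\phi'(z)\le G(z)$. Take the supremum over $d$.

(b) Suppose that $H(\phi'(z))<G(z)$, and let $f(x)=\phi(x)+(x-z)^2-r^2$. By continuity, if $r>0$ is small, then $H(f')+w\le\kappa f$ and $v\le\phi$ at all $x\ge0$ with $|x-z|\le r$. For any plan, let $s$ be the first time at which $|x_t-z|=r$. For almost every $t<s$,
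\[
U(d_t)+w(x_t)\le H(f'(x_t))-(\mu-d_t)f'(x_t)+w(x_t)\le\kappa f(x_t)-\frac{d}{dt}f(x_t).
\]
Also $v(x_s)\le\phi(x_s)=f(x_s)$ if $s<\infty$. Multiplying by $e^{-\kappa t}$ and integrating, we see that the braces in \eqref{DPP} are at most $f(z)=v(z)-r^2$ for every plan. This is a contradiction.
\end{proof}

The main step is the following.

\begin{thm}\label{thm:HJB}
There is $a>0$ such that, on $(a,\infty)$, the function $v$ is continuously differentiable, solves \eqref{HJB} and satisfies $0<v'<p_0$. Moreover, $v'(x)\to0$ as $x\to\infty$.
\end{thm}

\begin{proof}
Choose $a>0$ with $\beta v(a)>H(p_0/2)$. For $x\ge a$ we have $G(x)>H(p_0/2)$, so there is a unique $q(x)\in(0,p_0/2)$ with $H(q(x))=G(x)$. The function $q$ is continuous, and $q(x)\to0$ because $G(x)\to\infty$. It suffices to show that
\[
u(x)=v(x)-\int_a^x q(y)\,dy
\]
is constant on $[a,\infty)$.

Wherever $v'$ exists, Lemma \ref{lem:touch}(a) with $\phi=v$ gives $H(v')\le H(q)$, and hence $v'\ge q$. As $u$ is locally Lipschitz, it is nondecreasing.

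Suppose that $u(b)>u(a)$ for some $b>a$. Take $\epsilon\in(0,p_0/2)$ with $u(b)-\epsilon b>u(a)-\epsilon a$. Since $u(x)\le v(x)=o(x)$, the function $u(x)-\epsilon x$ attains its maximum over $[a,\infty)$ at some $z>a$. Lemma \ref{lem:touch}(b) gives
\[
H(q(z)+\epsilon)\ge G(z)=H(q(z)).
\]
This is impossible, because $H$ is strictly decreasing on $(0,p_0]$.
\end{proof}

For $x>a$, the dividend rate that attains the supremum in \eqref{HJB} is therefore
\begin{equation}\label{cstar}
c^*(x)=I(v'(x))=(U')^{-1}(v'(x)).
\end{equation}

\begin{cor}\label{cor:balance}
As $x\to\infty$,
\begin{equation}\label{balance}
U(c^*(x))-c^*(x)v'(x)=\beta v(x)+o(1).
\end{equation}
\end{cor}

\begin{proof}
By \eqref{HJB}, the left-hand side equals
\[
\beta v(x)-\mu v'(x)+\lambda\E\bigl(v(x)-v(x-Y_1)\bigr).
\]
Since $v'\to0$, we have $v(x)-v(x-y)\to0$ for each $y>0$. Also $0\le v(x)-v(x-y)\le v(a)+p_0y$ for $x>a$, so dominated convergence applies.
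\end{proof}

\section{Asymptotic Analysis}\label{sec:Asympt}

We now specialize \eqref{balance} to the two utility functions. We write $f\sim g$ if $f(x)/g(x)\to1$ as $x\to\infty$. The functions $v$ and $c^*$ are those of \eqref{value} and \eqref{cstar}.

\subsection{Power Utility Function}

For $U(x)=x^\alpha/\alpha$, relations \eqref{cstar} and \eqref{balance} become
\begin{equation}\label{balpower}
v'=(c^*)^{\alpha-1},\qquad \frac{1-\alpha}{\alpha}\,(c^*)^\alpha=\beta v+o(1).
\end{equation}

\begin{thm}\label{thm:power}
Let $U(x)=x^\alpha/\alpha$ with $\alpha\in(0,1)$, and let $F_Y$ be continuous with a finite mean. Then
\[
v(x)\sim\left(\frac{1-\alpha}{\beta}\right)^{1-\alpha}\frac{x^\alpha}{\alpha},\quad
v'(x)\sim\left(\frac{1-\alpha}{\beta}\right)^{1-\alpha}x^{\alpha-1},\quad
c^*(x)\sim\frac{\beta x}{1-\alpha}.
\]
\end{thm}

The integration of \eqref{balpower} that proves this is in Appendix \ref{appa}.

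\subsection{Logarithmic Utility Function}

For $U(x)=\ln(x+1)$ we have $c^*v'=1-v'\to1$, so \eqref{cstar} and \eqref{balance} become
\begin{equation}\label{ballog}
v'=\frac1{c^*+1},\qquad \ln(c^*+1)=\beta v+1+o(1).
\end{equation}

\begin{thm}\label{thm:log}
Let $U(x)=\ln(x+1)$, and let $F_Y$ be continuous with a finite mean. Then, as $x\to\infty$,
\begin{gather*}
v(x)=\frac1\beta\bigl(\ln(\beta(x+1))-1\bigr)+o(1),\\
v'(x)\sim\frac1{\beta(x+1)},\qquad c^*(x)\sim\beta x+\beta-1.
\end{gather*}
\end{thm}

See Appendix \ref{appb} for the proof. The first formula identifies the additive constant, so it is slightly stronger than the equivalence stated in \cite[Theorem 3]{BCP}.

\subsection{Exponential Claims and Markov Strategies}\label{sec:Markov}

The next result is not used in the proofs of Theorems \ref{thm:power} and \ref{thm:log}. It shows that, for the exponential claims of \cite{BCP}, both theorems also hold when the supremum in \eqref{value} is restricted to nondecreasing Markov strategies.

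\begin{thm}\label{thm:Markov}
Let the claims be exponential with parameter $\xi$, and let $U$ be as in Section \ref{sec:HJB}. Then $v$ is concave and continuously differentiable on $[0,\infty)$, and $c^*=I(v')$ is nondecreasing there. The strategy $d_t=c^*(X_t)$, $t<\tau$, is admissible and attains the supremum in \eqref{value}.
\end{thm}

We deduce this from Lemma \ref{lem:touch} in Appendix \ref{appc}.

\appendix

\section{Proof of Theorem \ref{thm:power}}\label{appa}

\begin{proof}
Put $k=\beta/(1-\alpha)$ and $g=(k\alpha v)^{1/\alpha}$. Since $v\to\infty$, \eqref{balpower} gives $c^*\sim g$, and then
\[
g'=kg^{1-\alpha}v'=k\,(g/c^*)^{1-\alpha}\longrightarrow k.
\]
Hence $c^*(x)\sim g(x)\sim kx$. The other two formulas follow from $v=g^\alpha/(k\alpha)$ and $v'=(c^*)^{\alpha-1}$.
\end{proof}

\section{Proof of Theorem \ref{thm:log}}\label{appb}

\begin{proof}
Put $g=e^{\beta v+1}$. By \eqref{ballog} we have $c^*+1\sim g$, and then
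\[
g'=\beta gv'=\beta g/(c^*+1)\longrightarrow\beta .
\]
Hence $c^*(x)+1\sim g(x)\sim\beta(x+1)$. The other two formulas follow from $v=(\ln g-1)/\beta$ and $v'=1/(c^*+1)$.
\end{proof}

\section{Proof of Theorem \ref{thm:Markov}}\label{appc}

\begin{proof}
\emph{Concavity.} We compare $v$ with its least concave majorant $\bar v$, a device used for viscosity solutions in \cite{ALL}. By Lemma \ref{lem:basic}, $\bar v$ is finite. If $v$ is not concave, then $\bar v(y)>v(y)$ for some $y>0$. Let $\ell$ be a supporting line of $\bar v$ at $y$. Its slope $p$ is positive, because $v\to\infty$. The line touches $v$ at some points $b_1,b_2$ with $0\le b_1<y<b_2$. Otherwise, as $v$ is continuous and $o(x)$, a slight rotation of $\ell$ about a point near $y$ would give an affine majorant of $v$ that lies below $\bar v$ at $y$.

Let $M>0$ be the maximum of $\ell-v$ on $[b_1,b_2]$, attained at an interior point $m$, and put
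\[
K=\kappa\ell-w-H(p)=G-H(p)+\kappa(\ell-v).
\]
Lemma \ref{lem:touch} with $\phi=\ell$ gives $K(b_1)\le0$, $K(b_2)\le0$ and $K(m)\ge\kappa M$. Since $w(x)=\lambda\xi\int_0^x e^{-\xi(x-t)}v(t)\,dt$, we have $w'=\xi(\lambda v-w)$, and so
\[
K'+\xi K=\xi\lambda(\ell-v)+L,\qquad\text{where } L=\xi\beta\ell+\kappa p-\xi H(p).
\]
The maximum of $K$ on $[b_1,b_2]$ is attained at an interior point $z$. There $K'(z)=0$ and $K(z)\ge\kappa M$, so $L(z)\ge\xi(\kappa-\lambda)M>0$. As $L$ is increasing and $\ell\ge v$, the function $e^{\xi x}K(x)$ increases on $[z,b_2]$. Hence $K(b_2)>0$, a contradiction.

\emph{Smoothness.} The one-sided derivatives of the concave function $v$ are finite and positive by Lemma \ref{lem:basic}, and they are limits of derivatives at nearby points. For $x>0$, Lemma \ref{lem:touch}(a) therefore gives $H(v'(x\pm))\le G(x)$. Lemma \ref{lem:touch}(b) gives $H(p)\ge G(x)$ for all $p\in[v'(x+),v'(x-)]$. The convex function $H$ is thus equal to $G(x)$ on this interval, which must be a single point. So $v$ is $C^1$, and \eqref{HJB} holds on $[0,\infty)$, at $0$ by continuity. In particular, $c^*$ is continuous and nondecreasing. At $z=0$, Lemma \ref{lem:touch}(b) gives $H(p)\ge H(v'(0))$ for all $p\ge v'(0)$. Hence $v'(0)\ge p_0$, that is, $c^*(0)\le\mu$.

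\emph{Optimality.} The function $\mu-c^*$ is continuous, nonincreasing, at most $\mu$, and nonnegative at $0$. The equation $\dot x_t=\mu-c^*(x_t)$, $x_0=x$, therefore has a unique solution for $t\ge0$, and $0\le x_t\le x+\mu t$. Following it between claims defines the admissible strategy $d_t=c^*(X_t)$, $t<\tau$. By \eqref{HJB},
\[
-\frac{d}{dt}\bigl(e^{-\kappa t}v(x_t)\bigr)=e^{-\kappa t}\bigl[U(c^*(x_t))+w(x_t)\bigr],
\]
so this plan attains the supremum in \eqref{DPP} with $s=\infty$. Iterating over the claim times $T_1<T_2<\cdots$ gives
\[
v(x)=\E_x\left(\int_0^{T_n\wedge\tau}e^{-\beta t}U(d_t)\,dt\right)+\E_x\bigl(e^{-\beta T_n}v(X_{T_n});\,T_n<\tau\bigr).
\]
The last term is at most $\E\bigl(e^{-\beta T_n}v(x+\mu T_n)\bigr)$, which tends to $0$ by Lemma \ref{lem:basic} and bounded convergence. Letting $n\to\infty$ shows that the strategy is optimal.
\end{proof}

\end{document}
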